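\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\textbf{Sharp iteration counts for partitioned methods\\[3pt] on nonlinear coupled problems}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\textbf{Abstract}
We consider two convex subproblems coupled through an interface, where the tangent stiffness of the first is at most $K$ times that of the second. If they are linear, conjugate gradients with an optimized Neumann-Neumann preconditioner reach accuracy $\eps$ in $O(\sqrt K\log(1/\eps))$ subdomain solves. For nonlinear subproblems we determine the optimal worst-case cost over all deterministic methods that use Dirichlet, Neumann, Robin or linearized solves. For large $K$, small $\eps$ and sufficiently many interface unknowns, it is of order $T\log(1/\eps)$. In general $T=K$, so that no acceleration is possible. If the first tangent stiffness varies by at most a factor $\beta$, then $T=\min\{K,\sqrt{K\beta}\}$. If the first interface energy is a sum of power laws with exponents in a fixed interval $[p,q]$, $1<p\le2\le q$, then $T=K^{1/p}$. A Dirichlet-Neumann method with two relaxation steps attains all three orders.

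\section{Introduction and problem setting}\label{sect:setting}

A multi-physics problem on two subdomains can be reduced to an equation for its interface unknowns. For Stokes-Darcy flow, with the normal velocity as the unknown, this is a linear system whose matrix $\Sigma_f+\Sigma_p$ is the sum of two symmetric positive definite Schur complements. When the constitutive laws are nonlinear and derive from convex potentials, the equation becomes
\begin{equation}\label{eq:interface}
\nabla f(x)+\nabla g(x)=0,\qquad x\in\R^n,
\end{equation}
where $f$ and $g$ are the energies of the two subproblems, loads included, as functions of the interface data. We assume that both are continuously differentiable, strictly convex and superlinear, so that their gradients are bijections. We write $F=f+g$, denote the solution by $x^*$, and set
\[
D_h(x',x)=h(x')-h(x)-\nabla h(x)\cdot(x'-x)
\]
for any differentiable function $h$. A vector $x$ is an \emph{$\eps$-solution} if
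\[
F(x)-F(x^*)\le\eps E_0,\qquad E_0=D_F(0,x^*)+D_F(x^*,0)=-\nabla F(0)\cdot x^*.
\]
In the linear case, $E_0$ is the squared energy norm of the error of the initial guess $0$.

A \emph{solve} is one of the following operations, for $h=f$ or $h=g$ and any $\gamma\ge0$.
\begin{itemize}
\item Dirichlet: given $x$, return $h(x)$ and $\nabla h(x)$.
\item Robin, or Neumann if $\gamma=0$: given $\sigma$, return the solution of $\nabla h(x)+\gamma x=\sigma$.
\item Linearized: given $x$ and $v$, return $\nabla^2h(x)v$ or $(\nabla^2h(x)+\gamma I)^{-1}v$, when these exist.
\end{itemize}
A \emph{partitioned method of width $r$} proceeds in rounds of at most $r$ simultaneous solves and has no other access to $f$ and $g$. Its inputs to each round, and its final output, are arbitrary deterministic functions of the earlier answers. This covers Neumann-Neumann and Robin-Robin iterations with any scalar parameters, Aitken relaxation \cite{KW}, interface quasi-Newton methods \cite{DBV} and Newton-Krylov methods on the interface.

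The mismatch between the subproblems is measured by a number $K\ge1$ such that
\begin{equation}\label{eq:K}
D_f(x',x)\le K\,D_g(x',x)\qquad\text{for all }x,x'.
\end{equation}
For smooth energies this says that $\nabla^2f(x)\preceq K\nabla^2g(x)$. We study three classes of problems satisfying \eqref{eq:K}.
\begin{itemize}
\item[(a)] \emph{General laws.} Nothing more is assumed.
\item[(b)] \emph{Bounded variation of the stiffness.} $f\in C^2$ and $\nabla^2f(x)\preceq\beta\,\nabla^2f(x')$ for all $x,x'$, where $\beta\ge1$.
\item[(c)] \emph{Power laws.} For fixed $1<p\le2\le q$ and $\Lambda\ge1$, there are finitely many affine maps $L_e$ into Euclidean spaces, exponents $p_e\in[p,q]$ and numbers $\delta_e\ge0$ such that $\Lambda^{-1}\Delta\le D_f\le\Lambda\Delta$, where
\begin{equation}\label{eq:Delta}
\Delta(x',x)=\sum_e\big(\delta_e+|L_ex|+|L_ex'-L_ex|\big)^{p_e-2}\,|L_ex'-L_ex|^2.
\end{equation}
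Terms with $L_ex'=L_ex$ are zero.
\end{itemize}
The expression \eqref{eq:Delta} is the usual quasi-norm for problems of $p$-Laplace type \cite{BL,DE}. Up to an affine term, every sum $\sum_e(\delta_e^2+|L_ex|^2)^{p_e/2}$ satisfies (c), with $\Lambda$ depending only on $p$ and $q$.

For the linear Stokes-Darcy problem, Discacciati and Robinson \cite{DR} optimized the weights of a Neumann-Neumann preconditioner and combined it with conjugate gradients (PCG). In the present notation their method needs $O(\sqrt K\log(1/\eps))$ solves (see Sect.~\ref{sect:consequences}), against $O(K\log(1/\eps))$ for fixed relaxation. Convergence of nonlinear Neumann-Neumann variants has been studied, e.g., in \cite{EH}. Our question is how much of the gain from $K$ to $\sqrt K$ survives nonlinearity, whatever the method.

In optimization, \eqref{eq:K} is known as relative smoothness, and mirror descent converges in $O(K\log(1/\eps))$ steps \cite{BBT,LFN}. Acceleration is known when the divergence of the preconditioning function satisfies a triangle scaling inequality \cite{AT,HRX}, and asymptotically under regularity assumptions \cite{HXBBM}. Triangle scaling fails for every pure power other than the square. The closest lower bound is due to Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB}. They proved that the sublinear rate of mirror descent is optimal among methods that linearly combine gradients of the objective, of the preconditioning function and of its conjugate. In our terms, this allows Neumann solves on one side only. Lower bounds that allow exact local solves on both sides \cite{AS,WS,SBBLM} are expressed in Euclidean smoothness or similarity constants, and for smooth strongly convex problems they are of square-root type.

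We show that the optimal worst-case cost is of order $T\log(1/\eps)$, where
\begin{equation}\label{eq:T}
T=K\ \text{ in class (a)},\qquad T=\min\{K,\sqrt{K\beta}\}\ \text{ in class (b)},\qquad T=K^{1/p}\ \text{ in class (c)}.
\end{equation}
The upper bounds are in Proposition~\ref{prop:upper}. The lower bounds, in Proposition~\ref{prop:lower}, require large $K$, small $\eps$, a large dimension and, in class (c), $\Lambda\ge18/(p-1)$. They hold even if $f$ and $g$ play symmetric roles, which is the natural setting for Neumann-Neumann methods. Thus full acceleration survives for power laws with exponents at least $2$, even degenerate ones. It is progressively lost as the smallest exponent approaches $1$, and it is impossible for general laws.

The upper bounds in (a) and (b), and the lower bound for $\beta=1$, follow known arguments. The contribution of this paper is the upper bound in (c) and the nonlinear lower bounds in all three classes.

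\section{Doubly relaxed Dirichlet-Neumann method}

Let $0<\theta\le1/2$ and $\tau\in\{\theta,1\}$. Set $x^0=z^0=0$ and $\sigma^0=\nabla g(0)$. For $m\ge0$, perform the following steps.
\begin{enumerate}
\item Form the Dirichlet datum
\begin{equation}\label{eq:alg1}
y^m=(1-\tau)x^m+\tau z^m.
\end{equation}
\item Solve the Dirichlet problem for $f$ and relax the interface stress:
\begin{equation}\label{eq:alg2}
\sigma^{m+1}=(1-\theta)\sigma^m-\theta\,\nabla f(y^m).
\end{equation}
\item Solve the Neumann problem for $g$:
\begin{equation}\label{eq:alg3}
\nabla g(z^{m+1})=\sigma^{m+1}.
\end{equation}
\item Relax the interface variable:
\begin{equation}\label{eq:alg4}
x^{m+1}=(1-\theta)x^m+\theta z^{m+1}.
\end{equation}
\end{enumerate}
For $\tau=1$ this is the relaxed Dirichlet-Neumann method, or mirror descent, with an averaged output. For $\tau=\theta$ it is an accelerated Bregman scheme of the type used in \cite{AT,HRX}.

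\subsection{Convergence analysis and choice of the parameters}

We measure the error by $\mathcal E_m=F(x^m)-F(x^*)+D_g(x^*,z^m)$. Note that $\mathcal E_0\le E_0$. The first estimate is standard, but we need to keep all of its terms.

\begin{proposition}\label{prop:step}
For either value of $\tau$ we have $\mathcal E_{m+1}\le(1-\theta)\mathcal E_m+\mathcal R_m$, where
\[
\mathcal R_m=D_f(x^{m+1},y^m)-(1-\theta)D_f(x^m,y^m)-(1-\theta)D_g(z^{m+1},z^m).
\]
\end{proposition}

\emph{Proof.} We drop the index $m$ and use a prime for $m+1$. Let $f_y(u)=f(y)+\nabla f(y)\cdot(u-y)$, so that $f=f_y+D_f(\cdot,y)$. Since $f_y$ is affine and $g$ is convex, \eqref{eq:alg4} gives
\[
F(x')\le(1-\theta)F(x)+\theta\,[f_y(z')+g(z')]+D_f(x',y)-(1-\theta)D_f(x,y).
\]
The function $H(u)=\theta[f_y(u)+g(u)]+(1-\theta)D_g(u,z)$ differs from $g$ by an affine function, and $\nabla H(z')=0$ by \eqref{eq:alg2} and \eqref{eq:alg3}. Hence $H(x^*)=H(z')+D_g(x^*,z')$. As $f_y(x^*)\le f(x^*)$, we obtain
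\[
\theta\,[f_y(z')+g(z')]\le\theta F(x^*)+(1-\theta)D_g(x^*,z)-D_g(x^*,z')-(1-\theta)D_g(z',z).
\]
Combining the two inequalities proves the claim. $\Box$

\smallskip

The triangle scaling argument discards the second term of $\mathcal R_m$ and bounds $D_f(x',y)$ by a multiple of $D_f(z',z)$. This is impossible for $f(t)=|t|^s$ with $s\ne2$. The ratio of the two quantities is unbounded as $z'\to z$ if $z=0\ne y$ and $s>2$, or if $y=0\ne z$ and $s<2$. The next result shows that the discarded term pays for these configurations.

\begin{proposition}\label{prop:four}
Let $f$ satisfy the condition in \emph{(c)}, and set $\lambda=(2\Lambda^2)^{-1/p}$ and $C_*=\Lambda^2(1+1/\lambda)^q$. For any $x,z,z'$ and $0<\theta<1$, the points $y=(1-\theta)x+\theta z$ and $x'=(1-\theta)x+\theta z'$ satisfy
\begin{equation}\label{eq:four}
D_f(x',y)\le\tfrac12D_f(x,y)+C_*\,\theta^p\,D_f(z',z).
\end{equation}
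\end{proposition}

\emph{Proof.} Fix $e$. For $s\ge0$ let $\phi_s(t)=(s+t)^{p_e-2}t^2$, with $\phi_s(0)=0$. For $0<\alpha\le1$ we have $\alpha(s+t)\le s+\alpha t\le s+t$, and therefore
\begin{equation}\label{eq:growth}
\phi_s(\alpha t)\le\alpha^{\min\{p_e,2\}}\phi_s(t)\le\alpha^p\phi_s(t).
\end{equation}
Put
\[
u=|L_ez-L_ex|,\qquad v=|L_ez'-L_ez|,\qquad s=\delta_e+|L_ey|,\qquad s'=\delta_e+|L_ez|.
\]
Then $|s-s'|\le u$. The terms with index $e$ in $\Delta(x',y)$, $\Delta(x,y)$ and $\Delta(z',z)$ are $\phi_s(\theta v)$, $\phi_s(\theta u)$ and $\phi_{s'}(v)$, respectively. There are two cases.

\smallskip
\noindent\emph{Case 1:} $v\le\lambda u$. By \eqref{eq:growth}, $\phi_s(\theta v)\le\lambda^p\phi_s(\theta u)$.

\smallskip
\noindent\emph{Case 2:} $v>\lambda u$. Now $|s-s'|\le v/\lambda$, so each of $s+v$ and $s'+v$ is at most $1+1/\lambda$ times the other. Since $|p_e-2|\le q$, \eqref{eq:growth} gives
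\[
\phi_s(\theta v)\le\theta^p\phi_s(v)\le(1+1/\lambda)^q\,\theta^p\phi_{s'}(v).
\]
Summing over $e$, we find $\Delta(x',y)\le\lambda^p\Delta(x,y)+(1+1/\lambda)^q\theta^p\Delta(z',z)$. Replacing $\Delta$ by $D_f$ costs a factor $\Lambda^2$, which yields \eqref{eq:four}. $\Box$

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:K}, and choose
\[
\begin{array}{ll}
\tau=1,\quad\theta=(K+1)^{-1}&\text{in class \emph{(a)}},\\[2pt]
\tau=\theta=(4K\beta)^{-1/2}&\text{in class \emph{(b)}},\\[2pt]
\tau=\theta=(2C_*K)^{-1/p}&\text{in class \emph{(c)}}.
\end{array}
\]
Then $F(x^m)-F(x^*)\le(1-\theta)^mE_0$ for all $m$. In particular, for $\eps\le1/2$, an $\eps$-solution is obtained with at most $C\,T\log(1/\eps)$ solves, where $T$ is given by \eqref{eq:T}. In class \emph{(b)}, the first choice is to be used if $\beta>K$. The constant $C$ is absolute in \emph{(a)} and \emph{(b)}, and depends only on $p,q,\Lambda$ in \emph{(c)}.
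\end{proposition}

\emph{Proof.} All three values of $\theta$ are at most $1/2$, because $K,\beta\ge1$ and $C_*\ge4$. By Proposition~\ref{prop:step}, it suffices to show that $\mathcal R_m\le0$.

In class (a) we have $y=z$. Convexity of $D_f(\cdot,z)$ gives $D_f(x',z)\le(1-\theta)D_f(x,z)+\theta D_f(z',z)$, and $\theta K=1-\theta$.

In class (b), let $v=z'-z$, so that $x'=y+\theta v$. Writing $A[v]=v\cdot Av$, we have
\[
D_f(x',y)=\theta^2\int_0^1(1-s)\,\nabla^2f(y+s\theta v)[v]\,ds\le\beta\theta^2D_f(z',z)\le\tfrac14D_g(z',z).
\]

In class (c), \eqref{eq:four} and \eqref{eq:K} give $D_f(x',y)\le\frac12D_f(x,y)+\frac12D_g(z',z)$.

In each case $\mathcal R_m\le0$. Each iteration takes two solves, and one more is needed for $\sigma^0$. $\Box$

\section{Optimality among partitioned methods}

The lower bounds use a chain of springs assigned alternately to $f$ and $g$, so that one solve can carry information across one spring only. This idea goes back to \cite{AS,WS}. With linear springs, \eqref{eq:K} limits the decay length of the chain to order $\sqrt K$.

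A longer chain needs springs that are much stiffer under small extensions. Condition \eqref{eq:K} then forces each subproblem to contain a weak copy of the springs of the other. These copies would let a single Neumann solve reach the whole chain. We therefore replace each weak copy by a \emph{gate}: a convex function that is at least as stiff, but exerts no force on the next node as long as that node is at rest.

\subsection{Construction of the gates}

Fix a smooth even function $\psi_1$ on $\R$ with $\mathbf 1_{[-1,1]}\le\psi_1''\le\mathbf 1_{[-2,2]}$. Thus $\psi_1'(1)=1$ and $|\psi_1'|\le2$. For $1<p\le2$ and $z\in\R$ or $z\in\R^2$, let $\psi_p(z)=\langle z\rangle^p$, where $\langle z\rangle=(1+|z|^2)^{1/2}$. Differentiation gives
\begin{equation}\label{eq:psi}
p(p-1)\langle z\rangle^{p-2}I\preceq\nabla^2\psi_p(z)\preceq p\,\langle z\rangle^{p-2}I.
\end{equation}

\begin{proposition}\label{prop:gate}
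For each $p\in[1,2]$ there are a smooth convex function $G_p(a,b)$ on $\R^2$ and a constant $c_p\ge1$ such that, for all $a,b\in\R$, $v\in\R^2$ and $\ell\ge1$,
\begin{gather}
\partial_bG_p(a,0)=0,\qquad\nabla G_p(0,0)=0,\label{eq:G1}\\
\psi_p''(a-b)\,(v_1-v_2)^2\le\nabla^2G_p(a,b)[v]\le c_p|v|^2,\label{eq:G2}\\
|\nabla G_p(\ell,\ell-1)|\le c_p\,\ell^{\,p-1}.\label{eq:G3}
\end{gather}
If $p>1$, then $\nabla^2G_p$ lies between $1/2$ and $3/2$ times the Hessian of $\psi_p(a-b)+C_p\psi_p(a,b)$, for a constant $C_p>0$.
\end{proposition}

\emph{Proof.} Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. We take
\[
G_p(a,b)=\psi_p(a-b)+Q(a,b)+C_pR(a,b),
\]
where $Q$ cancels the force on $b$ at $b=0$, and $R$ restores convexity.

\smallskip
\noindent\emph{Case 1:} $p=1$. Let $Q=\psi_1'(a)\,b\,\chi(b)$ and $R=\psi_1(a/2)+\psi_1(b)$. The second derivatives of $Q$ are bounded and vanish for $|b|>1$. Moreover, $\partial_{aa}Q$ and $\partial_{ab}Q$ vanish for $|a|>2$. Hence, for some constant $C$,
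\[
|\nabla^2Q[v]|\le C\big(\mathbf 1_{|a|\le2}\,v_1^2+\mathbf 1_{|b|\le1}\,v_2^2\big)\le4C\,\nabla^2R[v].
\]
All first and second derivatives of $\psi_1(a-b)$, $Q$ and $R$ are bounded.

\smallskip
\noindent\emph{Case 2:} $p>1$. Let $Q=\psi_p'(a)\,b\,\chi(b/\langle a\rangle)$ and $R=\psi_p(a,b)$. Then $Q$ is the restriction to $\zeta=1$ of
\[
p\,a\,b\,\varrho^{\,p-2}\chi(b/\varrho),\qquad\varrho=(\zeta^2+a^2)^{1/2}.
\]
This function of $(\zeta,a,b)$ vanishes where $|b|>\varrho$. It is therefore smooth on $\R^3\setminus\{0\}$, and it is positively homogeneous of degree $p$. Consequently $|\nabla Q|\le C\langle(a,b)\rangle^{p-1}$ and $|\nabla^2Q|\le C\langle(a,b)\rangle^{p-2}$. By \eqref{eq:psi}, $|\nabla^2Q[v]|$ is again bounded by a multiple of $\nabla^2R[v]$.

\smallskip
In both cases we choose $C_p$ so that $|\nabla^2Q[v]|\le\frac12C_p\nabla^2R[v]$. This gives convexity, the lower bound in \eqref{eq:G2} and the last assertion. The upper bounds in \eqref{eq:G2} and \eqref{eq:G3} follow from the derivative estimates above and $p\le2$. Finally, $\partial_bQ(a,0)=\psi_p'(a)$ and $\partial_bR(a,0)=0$, and all three terms of $G_p$ have zero gradient at the origin. This proves \eqref{eq:G1}. $\Box$

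\subsection{A slowly converging chain}

Let $\ell\ge2$, let $k\ge0$ be an integer, and put
\[
J=k+1+\lceil\ell\rceil,\qquad\xi_j=(1-1/\ell)^{j-1},\qquad\omega_j=\xi_j/\ell=\xi_j-\xi_{j+1}.
\]
Let $S$ be a smooth, even, convex function on $\R$, and let $W$ be a nonnegative multiple of one of the gates $G_p$. For $x\in\R^J$ and $1\le j<J$, define
\[
S_j(x)=\omega_j^2\,S\Big(\frac{x_j-x_{j+1}}{\omega_j}\Big),\qquad W_j(x)=\omega_j^2\,W\Big(\frac{x_j}{\omega_j},\frac{x_{j+1}}{\omega_j}\Big).
\]
This scaling preserves all bounds on second derivatives. Given numbers $d_j$ and a load $b_0$, set
\begin{equation}\label{eq:chain}
\begin{aligned}
\hat f(x)&=\tfrac12\sum_{j}d_jx_j^2+\sum_{j\text{ even}}S_j(x)+\sum_{j\text{ odd}}W_j(x)-b_0x_1,\\
\hat g(x)&=\tfrac12\sum_{j}d_jx_j^2+\sum_{j\text{ odd}}S_j(x)+\sum_{j\text{ even}}W_j(x).
\end{aligned}
\end{equation}
For a matrix $U\in\R^{n\times J}$ with orthonormal columns $u_1,\dots,u_J$, let $x_\perp=x-UU^Tx$ and
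\begin{equation}\label{eq:embed}
f(x)=\hat f(U^Tx)+\tfrac12|x_\perp|^2,\qquad g(x)=\hat g(U^Tx)+\tfrac12|x_\perp|^2.
\end{equation}

\begin{proposition}\label{prop:chain}
Let $\Phi=S'(1)$ and $M=|\nabla W(\ell,\ell-1)|$, and assume that
\begin{equation}\label{eq:balance}
\Phi\ge2\ell^2+2M\ell.
\end{equation}
Then there are $d_1,\dots,d_J\ge1$ and $b_0$ with the following property. For every $n\ge J+2rk+1$ and every partitioned method of width $r$ that stops after at most $k$ rounds, there is a matrix $U$ such that the output $x$ of the method on \eqref{eq:embed} satisfies
\begin{equation}\label{eq:slow}
F(x)-F(x^*)\ge\frac{\ell^2}{2\Phi}\,e^{-8-4k/\ell}\,E_0.
\end{equation}
\end{proposition}

\emph{Proof.} \emph{Step 1: the solution.} We choose $d_j$ and $b_0$ so that $\xi=(\xi_j)$ minimizes $\hat f+\hat g$. At $\xi$, the spring $S_j$ contributes $\Phi\omega_j$ to the $j$th component of the gradient and $-\Phi\omega_j$ to the next one. The gate $W_j$ contributes at most $M\omega_j$ in modulus to each of these two components.

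For $j\ge2$, define $d_j$ by requiring the $j$th component to vanish. Since $\omega_{j-1}-\omega_j=\omega_{j-1}/\ell$, condition \eqref{eq:balance} gives
\[
2d_j\xi_j\ge(\Phi/\ell-2M)\,\omega_{j-1}\ge2\ell\,\omega_{j-1}\ge2\xi_j.
\]
This also holds for $j=J$, where the term $\Phi\omega_j$ is absent. Thus $d_j\ge1$. We set $d_1=1$ and choose $b_0$ so that the first component vanishes. Then $b_0\le2+(\Phi+M)/\ell\le2\Phi/\ell$.

For every $U$ we now have $x^*=U\xi$ and $\nabla F(0)=-b_0u_1$. Hence $E_0=b_0\le2\Phi/\ell$.

\smallskip
\emph{Step 2: one solve advances one node.} Let $V_i\subset\R^J$ be the subspace of vectors whose components after the $i$th vanish. We claim that, for $1\le i\le k$, a solve for $\hat f$ or $\hat g$ with input vectors in $V_i$ returns a vector in $V_{i+1}$.

Consider $\hat f$, and let $l$ be the odd number in $\{i,i+1\}$. The only term of $\hat f$ that links $x_l$ to $x_{l+1}$ is the gate $W_l$. By \eqref{eq:G1} and $S'(0)=0$,
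\[
\nabla\hat f(V_l)\subset V_l.
\]
This settles Dirichlet solves. If $\sigma\in V_l$, the minimizer over $V_l$ of $\hat f(x)+\frac\gamma2|x|^2-\sigma\cdot x$ has a gradient that lies in $V_l$ and is orthogonal to $V_l$. It is therefore the solution of the Robin problem. Differentiating the inclusion shows that $\nabla^2\hat f(x)V_l\subset V_l$ for $x\in V_l$. The same then holds for $(\nabla^2\hat f(x)+\gamma I)^{-1}$, which settles linearized solves. For $\hat g$, take $l$ even.

\smallskip
\emph{Step 3: the choice of $U$.} We use the resisting oracle argument of \cite{NY,CDHS}. Fix any unit vector $u_1$. When the method has announced the inputs of round $i$, choose a unit vector $u_{i+1}$ orthogonal to $u_1,\dots,u_i$ and to all input vectors announced so far. All later columns will also be orthogonal to these inputs.

For each input $w$ of round $i$, the vectors $U^Tw\in V_i$ and $w_\perp$ are therefore already determined. Every solve for \eqref{eq:embed} splits into the corresponding solve for \eqref{eq:chain} and a multiplication of $w_\perp$ by a scalar. By Step 2, the answers depend only on $u_1,\dots,u_{i+1}$, so they can be given before the other columns are chosen.

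After the last round, choose the remaining columns orthogonal to the earlier ones, to all inputs and to the output $x$. There are at most $2rk$ inputs, so the dimension suffices. Since $\nabla^2F\succeq2I$ and $1-1/\ell\ge e^{-2/\ell}$,
\[
F(x)-F(x^*)\ge|x-x^*|^2\ge\sum_{j=k+2}^J\xi_j^2\ge\ell\,\xi_J^2\ge\ell\,e^{-8-4k/\ell}.
\]
Together with $E_0\le2\Phi/\ell$, this proves \eqref{eq:slow}. $\Box$

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Consider one of the classes \emph{(a)}, \emph{(b)}, \emph{(c)}, with $\Lambda\ge18/(p-1)$ in class \emph{(c)}, and let $T$ be given by \eqref{eq:T}. There are positive constants $c$, $\eps_0$, $K_0$, absolute in \emph{(a)} and \emph{(b)} and depending only on $p$ in \emph{(c)}, such that the following holds. Let
\[
K\ge K_0,\qquad\eps\le\eps_0,\qquad k\le c\,T\log(1/\eps),\qquad n\ge(2r+1)k+T+3.
\]
Then every partitioned method of width $r$ that stops after at most $k$ rounds fails to return an $\eps$-solution for some problem of dimension $n$ in the class.

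The problem can be chosen smooth and strongly convex, with
\[
K^{-1}\nabla^2g(x)\preceq\nabla^2f(x)\preceq K\,\nabla^2g(x)\qquad\text{for all }x,
\]
and with $g$, as well as $f$, satisfying the condition in \emph{(b)} or \emph{(c)}.
\end{proposition}

\emph{Proof.} We shall choose $S$, $W$ and $\ell$ so that \eqref{eq:balance} holds, \eqref{eq:chain} has the stated properties, and
\[
c'T\le\ell\le T,\qquad\Phi\le C'\ell^2
\]
for constants $c',C'$. The embedding \eqref{eq:embed} preserves those properties, and $\ell\ge2$ if $K_0$ is large. If $k\le\frac\ell8\log(1/\eps)$, the right-hand side of \eqref{eq:slow} is at least $(2C'e^8)^{-1}\sqrt\eps\,E_0$. This exceeds $\eps E_0$ for small $\eps$, as required.

We check the properties for $\hat f$; those for $\hat g$ follow by exchanging parities. Let $\mathsf D=\mathrm{diag}(d_j)\succeq I$. Terms of equal parity act on disjoint pairs of coordinates, and
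\begin{equation}\label{eq:gbelow}
\nabla^2\hat g\succeq\mathsf D+\sum_{j\text{ even}}\nabla^2W_j.
\end{equation}

\noindent\emph{Case 1: classes (a) and (b).} Let $\beta'=K$ in class (a) and $\beta'=\min\{\beta,K\}$ in class (b), so that $T=\sqrt{K\beta'}$. Take
\[
\nu=\frac{\beta'-1}{2c_1},\qquad S(t)=\frac K8\Big(\frac{t^2}2+\nu\,\psi_1(t)\Big),\qquad W=\nu\,G_1,\qquad\ell=\frac T{64c_1}.
\]
Then $\Phi=K(1+\nu)/8$ lies between $T^2/(16c_1)$ and $T^2$, while $M\le c_1\nu\le\beta'\le T$. Hence $2\ell^2+2M\ell\le4\ell T\le\Phi$, which is \eqref{eq:balance}.

Define the constant matrix $A$ by $A[v]=\mathsf D[v]+\frac K8\sum_{j\text{ even}}(v_j-v_{j+1})^2$. By \eqref{eq:G2},
\[
A\preceq\nabla^2\hat f(x)\preceq(1+\nu+c_1\nu)A\preceq\beta'A,
\]
so the condition in (b) holds. Using both sides of \eqref{eq:G2} and then \eqref{eq:gbelow}, we get, for $K\ge2$,
\[
\nabla^2\hat f\preceq\Big(1+\frac K4+c_1\nu\Big)\mathsf D+\frac K8\sum_{j\text{ even}}\nabla^2W_j\preceq K\,\nabla^2\hat g.
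\]

\noindent\emph{Case 2: class (c).} Take
\[
\kappa=4(1+c_p),\qquad\ell=(K/\kappa)^{1/p},\qquad S=\kappa\,\ell^2\psi_p,\qquad W=\ell^{\,2-p}G_p.
\]
Since $1/2\le\psi_p'(1)\le2$, we have $\kappa\ell^2/2\le\Phi\le2\kappa\ell^2$. By \eqref{eq:G3}, $M\le c_p\ell$, so \eqref{eq:balance} holds. From \eqref{eq:G2}, \eqref{eq:gbelow} and $2-p\le p$,
\[
\nabla^2\hat f\preceq(1+c_p\ell^{\,2-p})\,\mathsf D+\kappa\,\ell^{\,p}\sum_{j\text{ even}}\nabla^2W_j\preceq K\,\nabla^2\hat g.
\]

It remains to verify the condition in (c). For vectors $z,u$ and $\varrho=1+|z|+|u|$, we claim that
\begin{equation}\label{eq:integral}
\tfrac12\,\varrho^{\,p-2}\le\int_0^1(1-s)\langle z+su\rangle^{p-2}\,ds\le\frac6{p-1}\,\varrho^{\,p-2}.
\end{equation}
The lower bound follows from $\langle z+su\rangle\le\varrho$. If $|u|\le(1+|z|)/2$, then $\langle z+su\rangle\ge\varrho/5$, which gives the upper bound. Otherwise $\varrho\le3|u|$, and $|z+su|\ge|s-s_0||u|$ for some $s_0\in\R$. The integral is then at most $\int_{-1/2}^{1/2}|su|^{p-2}ds\le2|u|^{p-2}/(p-1)$, and \eqref{eq:integral} follows.

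By \eqref{eq:psi} and \eqref{eq:integral}, the ratio of $D_{\psi_p}(z+u,z)$ to $\varrho^{\,p-2}|u|^2$ lies between $(p-1)/2$ and $12/(p-1)$. By Proposition~\ref{prop:gate}, $D_{\hat f}$ lies between $1/2$ and $3/2$ times the divergence of a sum of a quadratic form and of terms $\alpha\,\omega^2\psi_p(Bx/\omega)$, with $\alpha,\omega>0$ and $B$ linear. The quadratic form gives a term of \eqref{eq:Delta} with $p_e=2$. Each of the others corresponds to
\[
p_e=p,\qquad L_e=\eta B,\qquad\delta_e=\eta\,\omega,\qquad\text{where }\eta^p=\alpha\,\omega^{2-p}.
\]
Thus the condition in (c) holds with $\Lambda=18/(p-1)$. $\Box$

\section{Consequences for coupling and preconditioning}\label{sect:consequences}

We return first to the linear problem. Suppose that the eigenvalues $t$ of $\Sigma_p^{-1}\Sigma_f$ lie in $[t_0,t_1]$, with $t_0\le1\le t_1$. In the Fourier model of \cite{DR}, $t=2\mu_f\eta_pk^2$ at frequency $k$, where $\mu_f$ is the viscosity and $\eta_p$ the permeability. The preconditioner $\alpha_f\Sigma_f^{-1}+\alpha_p\Sigma_p^{-1}$ gives the eigenvalues $(1+t)(\alpha_p+\alpha_f/t)$, and the optimized weights of \cite{DR} satisfy $\alpha_f/\alpha_p=t_0t_1$. The condition number is therefore at most
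\[
\frac{(1+t_0)(1+t_1)}{(1+\sqrt{t_0t_1})^2}\le4K,\qquad K=\min\{t_1,1/t_0\}.
\]
The quadratic problems of Proposition~\ref{prop:lower} with $\beta=1$ have their eigenvalues in $[1/K,K]\subset[t_0,t_1]$. Hence PCG with these weights has the optimal order among partitioned methods that know only $t_0$ and $t_1$.

For nonlinear problems the conclusion depends on the laws. In class (a), no choice of weights, Robin parameters or quasi-Newton updates improves the worst case of fixed relaxation by more than a constant factor. This is so although every linearization of the hard problem can be solved at the accelerated rate.

On the other hand, suppose that $\nabla^2f\preceq\Sigma_f$ and $\nabla^2g\succeq\Sigma_p$ everywhere. This holds when the tangent viscosity and the tangent permeability never exceed their linear values, as for a Carreau shear-thinning fluid over a Darcy-Forchheimer medium. Then $D_f(x',y)\le t_1\theta^2D_g(z',z)$ in the proof of Proposition~\ref{prop:upper}. The method \eqref{eq:alg1}--\eqref{eq:alg4} with $\tau=\theta=(4t_1)^{-1/2}$ therefore needs $O(\sqrt{t_1}\log(1/\eps))$ solves.

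The power-law bound also applies to preconditioning a single nonlinear problem.

\begin{proposition}
Let $F$ and $h$ be continuously differentiable, strictly convex and superlinear, with $D_h\le D_F\le L\,D_h$. If $F$ satisfies the condition in \emph{(c)} and $\eps\le1/2$, an $\eps$-solution can be computed with $O(L^{1/p}\log(1/\eps))$ evaluations of $\nabla F$, $\nabla h$ and $(\nabla h)^{-1}$. The constant depends only on $p$, $q$ and $\Lambda$.
\end{proposition}

\emph{Proof.} Put $g=h/2$ and $f=F-g$. Then $\frac12D_F\le D_f\le D_F\le2L\,D_g$. Proposition~\ref{prop:upper} applies with $K=2L$ and with $2\Lambda$ in place of $\Lambda$. $\Box$

\smallskip

For example, consider linear finite elements for the Dirichlet problem with energy $\int a|\nabla u|^s$ minus a load, where $s>1$ and $1\le a\le L$. It can be solved with $O(L^{1/\min\{s,2\}}\log(1/\eps))$ solves of the problem with $a=1$, uniformly in the mesh and without regularization.

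Finally, we state the limits of these results. The lower bounds concern deterministic methods and the worst case over a class. They do not apply to methods that use more information on a particular problem, such as the fractional-norm preconditioners for Stokes-Darcy flow \cite{Boon,BKKM}. Condition (c) is imposed on the energy as a function of the coupling unknowns themselves, and we do not claim that it survives the elimination of interior unknowns.

\end{document}
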